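\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\NBE}{\textup{NBE}}
\newcommand{\EBE}{\textup{EBE}}
\newcommand{\EMBE}{\textup{EMBE}}
\newcommand{\TBE}{\textup{TBE}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\title{Sharp Comparisons of Backward Error Measures\\ for Roots of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the element-wise mixed backward error (EMBE) and the tropical backward error (TBE) of approximations to all roots of a complex polynomial of degree $d\ge2$. The roots are nonzero, and vanishing coefficients are kept fixed in the EMBE. Telen, Timme and Van Barel related these measures under assumptions on the roots, and conjectured that a TBE of the order of the unit round-off always gives an EMBE of the same order. Assuming only that the errors are sufficiently small, we prove $\TBE=O(d^{3/2}\,\EMBE)$ and $\EMBE=O(\TBE^{1/\lfloor d/2\rfloor})$, with absolute implied constants. Both exponents are optimal, so the conjecture is true for $d\le3$ and false for every $d\ge4$. We also characterize the families of polynomials of fixed degree on which the two measures are uniformly equivalent.
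\end{abstract}

\section{Introduction}
This article is about the ways in which the quality of a list of computed roots can be measured. Let $d\ge 2$, let
$$f=c_0+c_1x+\cdots+c_dx^d=c_d(x-x_1)\cdots(x-x_d)\in\C[x],\qquad c_0c_d\neq0,$$
and let $\hat X=(\hat x_1,\ldots,\hat x_d)$ be a list of points of $\C^*=\C\setminus\{0\}$. A backward error compares $f$ with $\hat f=c_d\prod_j(x-\hat x_j)=\sum_i\hat c_ix^i$. The classical choices are the \emph{norm-wise} and the \emph{element-wise} backward error,
$$\NBE=\Big(\frac{\sum_i|c_i-\hat c_i|^2}{\sum_i|c_i|^2}\Big)^{1/2},\qquad \EBE=\inf\{t\ge0: |c_i-\hat c_i|\le t|c_i|\text{ for all }i\}.$$
Mastronardi and Van Dooren \cite{MVD} showed that the EBE cannot be kept at the order of the unit round-off $u$, even for quadratics, and proposed to let the roots move as well. We call $t\ge0$ \emph{admissible} if there is a polynomial $\tilde f=c_d\prod_j(x-\tilde x_j)=\sum_i\tilde c_ix^i$ with
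$$|\hat x_j-\tilde x_j|\le t|\tilde x_j|\quad\text{for all }j,\qquad |c_i-\tilde c_i|\le t|c_i|\quad\text{for all }i.$$
The \emph{element-wise mixed backward error} $\EMBE$ is the infimum of the admissible numbers. Tisseur and Van Barel \cite{TVB} chose instead to measure the coefficients against the Newton polygon. For a polynomial $p=\sum_ip_ix^i$ and $r>0$, put $\norm p_r=\max_i|p_i|r^i$. The \emph{tropical backward error} is
$$\TBE=\max_{0\le i<d}\frac{|c_i-\hat c_i|}{h_i},\qquad h_i=\inf_{r>0}r^{-i}\norm f_r .$$
The number $\log h_i$ is the height at $i$ of the upper hull of the points $(l,\log|c_l|)$. For $c_i\ne0$ we have $h_i=r_i|c_i|$ in the notation of \cite{TTV}.

Telen, Timme and Van Barel \cite{TTV} compared the last two measures. Their Theorem 1.1 says that $\EMBE=O(u)$ implies $\TBE=O(u)$ if the tropical, exact and computed roots have matching orders of magnitude. Its constant involves binomial coefficients, and is exponential in $d$ for polynomials close to $x^d-1$. Their Theorem 1.2 gives the converse if, in addition, two terms of $f$ dominate at every root. This forces all roots to be well conditioned. They treat $d=2$ without the additional assumption, and in \cite[Section 4]{TTV} they conjecture that it can be dropped in every degree. We know of no later progress on this question. Coefficient-wise backward errors of roots or eigenpairs taken one at a time are studied in \cite[Section 2]{TVB} and, recently, in \cite{Per}. Here a single perturbation has to account for all roots.

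Our first theorem removes the assumptions from the forward implication and finds the true growth of its constant.

\begin{theorem}\label{thm:1}
Let $K_d=1+(2+1/d)(d/2)^{3/2}$. Whenever $\EMBE<1/K_d$, we have
$$\TBE\le\frac{K_d\,\EMBE}{1-K_d\,\EMBE}.$$
For every $d\ge2$ there are a polynomial with nonzero coefficients and approximations tending to its roots for which $\liminf\TBE/\EMBE\ge(d/2)^{3/2}$.
\end{theorem}

Thus $K_d$ is optimal up to a factor that tends to $2$. Our second theorem gives the best possible converse.

\begin{theorem}\label{thm:2}
Let $k=\lfloor d/2\rfloor$. There is a constant $C$, independent of $d$, $f$ and $\hat X$, such that
$$\EMBE\le C\,\TBE^{1/k}$$
whenever the right-hand side is at most $1$. For every $d\ge4$ and $0<\varepsilon\le1$ there are a polynomial with nonzero coefficients and approximations with $\TBE\le\varepsilon$ and $\EMBE\ge\varepsilon^{1/k}/12$.
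\end{theorem}

The conjecture therefore holds exactly when $d\le3$. For comparison, the classical perturbation bounds for roots \cite{Ost,BEK}, which correspond to the choice $\tilde f=f$, have the exponent $1/d$. For fixed $d$ we obtain the following implications, with no assumptions on the roots:
\begin{equation}\label{eq:diagram}
\begin{gathered}
\EBE=O(u)\ \Rightarrow\ \EMBE=O(u)\ \Rightarrow\ \TBE=O(u)\ \Rightarrow\ \NBE=O(u),\\
\TBE=O(u)\ \Rightarrow\ \EMBE=O(u^{1/\lfloor d/2\rfloor}).
\end{gathered}
\end{equation}
The arrow leading to the NBE is the inequality $\NBE\le\sqrt d\,\TBE$, which follows from $h_i\le\max_l|c_l|$.

It remains to say which hypothesis should replace the two dominant terms. Let $p\ne0$ be a polynomial whose nonzero roots $\zeta$ have multiplicities $m_\zeta$. Put
$$g_k(p)=\prod_{\zeta\ne0}(x-\zeta)^{\max(m_\zeta-k,\,0)},$$
and let $\nu(p)$ be the least $k\ge1$ such that the monomials occurring in $p$ span $\C[x]/(g_k(p))$. Let $\F$ be a nonempty set of polynomials of degree $d$ with nonzero constant terms. A \emph{limit form} of $\F$ is a nonzero coefficient-wise limit of polynomials $\alpha_nf_n(\beta_nx)$ with $f_n\in\F$ and $\alpha_n,\beta_n\in\C^*$.

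\begin{theorem}\label{thm:3}
Let $\nu$ be the largest value of $\nu(p)$ over the limit forms $p$ of $\F$.
\begin{enumerate}
\item[(a)] There are $C_\F,\varepsilon_\F>0$ such that $\EMBE\le C_\F\TBE^{1/\nu}$ whenever $\TBE\le\varepsilon_\F$ and $f$ or $\hat f$ belongs to $\F$.
\item[(b)] If $\nu\ge2$, there are pairs $(f,\hat X)$ with $f\in\F$, $\TBE\to0$ and $\EMBE/\TBE\to\infty$.
\item[(c)] If $\nu\ge2$, there are $c>0$ and pairs $(f,\hat X)$ with $\hat f\in\F$, $0<\TBE\to0$ and $\EMBE\ge c\,\TBE^{1/\nu}$.
\end{enumerate}
In particular, the two measures are equivalent for small errors, uniformly over $f\in\F$, if and only if $\nu=1$.
\end{theorem}

\begin{remark}
Our definition of the EMBE agrees with that of \cite{TTV} when all $c_i\ne0$, as is assumed in the introduction of that paper. In \cite[Definition 3.1]{TTV}, a vanishing coefficient may change by $t$ in absolute value. This can only lower the EMBE, so Theorems \ref{thm:2} and \ref{thm:3}(a) hold for that definition too. The other statements use our convention. For the bound of Theorem \ref{thm:1} this is necessary: the pair $f=\alpha(x^2-1)$, $\hat f=f+\alpha\varepsilon x$ with $\alpha,\varepsilon>0$ has $\TBE=\varepsilon$, while its EMBE in the absolute convention is at most $\alpha\varepsilon$.
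\end{remark}

The paper proceeds as follows. Section \ref{sec:4} treats a quartic that shows why the conjecture fails. Section \ref{sec:d} contains the upper bounds, the proof of Theorem \ref{thm:3}, and explicit families on which the measures are equivalent. The examples showing that Theorems \ref{thm:1} and \ref{thm:2} are sharp are in Section \ref{sec:ex}.

\section{Backward Error for Quartic Polynomials}\label{sec:4}
We will often use that an admissible $t\le1/2$ gives $|\tilde x_j|\le2|\hat x_j|$, and hence
\begin{equation}\label{eq:2t}
|\tilde x_j-\hat x_j|\le2t|\hat x_j|.
\end{equation}
For $0<\varepsilon\le1$, consider
$$f=x^4+\varepsilon x^3-2x^2+\varepsilon x+1,\qquad \hat X=(1,1,-1,-1),\qquad \hat f=(x^2-1)^2.$$
Here $h_1=h_3=\sqrt2$, so $\TBE=\varepsilon/\sqrt2$. Suppose that $t\le1/2$ is admissible. By \eqref{eq:2t}, two roots of $\tilde f$ are within $2t$ of the point $1$ and the other two are within $3$ of it. The same holds at $-1$, so $|\tilde f(\pm1)|\le36t^2$. On the other hand,
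$$|\tilde f(1)-\tilde f(-1)|=2|\tilde c_1+\tilde c_3|\ge4\varepsilon(1-t)\ge2\varepsilon.$$
Hence $t\ge\sqrt\varepsilon/6$, which is also true if $t>1/2$. We have shown the following.

\begin{proposition}
For this quartic, $\TBE=\varepsilon/\sqrt2$ and $\EMBE\ge\sqrt\varepsilon/6$.
\end{proposition}

For $\varepsilon=2^{-53}$ the TBE is below $10^{-16}$ and the EMBE is above $10^{-9}$. The tropical roots correspond to the moduli $2^{\pm1/2}$ and the exact roots tend to $\pm1$, so the order of magnitude assumptions of \cite{TTV} hold. The repetitions in $\hat X$ play no role, since an arbitrarily small change of $\hat X$ removes them and has an arbitrarily small effect on both measures.

The reason for the failure is that the large coefficients of $f$ are the even ones. Changing them splits the two double roots symmetrically, while the odd terms split them in different directions. We will see that large coefficients are always available to correct \emph{one} cluster. The error is then governed by the second largest cluster, which has at most $\lfloor d/2\rfloor$ roots.

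\section{Backward Error for Polynomials of Any Degree}\label{sec:d}
We write $\norm p=\norm p_1=\max_i|p_i|$. The definition of $h_i$ gives
\begin{equation}\label{eq:scale}
\TBE=\sup_{r>0}\frac{\norm{\hat f-f}_r}{\norm f_r},\qquad\quad h_i\ge\min(|c_a|,|c_b|)\quad\text{if }a\le i\le b.
\end{equation}
Both measures are unchanged by a \emph{rescaling}, which replaces $f(x)$ by $\alpha f(\beta x)$ and $\hat x_j$ by $\hat x_j/\beta$.

\subsection{A Small Mixed Error implies a Small Tropical Error}
Let $\Lambda=K_d-1=\sqrt d\,(2d+1)/\sqrt8$. The next lemma bounds the derivative of the coefficients with respect to relative changes of the roots. The matrix in its proof is a Horner shift of the companion matrix. Its structure is classical and also underlies the analysis of Edelman and Murakami \cite{EM}.

\begin{lemma}\label{lem:schur}
Let $p$ have degree $d$ and roots $y_1,\ldots,y_d$, and write $q_j=y_jp/(x-y_j)=\sum_{i<d}q_{ji}x^i$. For all $r>0$ and $0\le i<d$ we have $\sum_j|q_{ji}|r^i\le\Lambda\norm p_r$.
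\end{lemma}
\begin{proof}
Replacing $p(x)$ by $p(rx)$, we may assume $r=1$. Division by $x-y_j$ gives $q_{ji}=Q(y_j)$, where $Q=\sum_{l>i}p_lx^{l-i}$. So the $q_{ji}$ are the eigenvalues of multiplication by $Q$ on $\C[x]/(p)$. Let $A$ be the matrix of this map in the basis $1,x,\ldots,x^{d-1}$. For $a<i$, the polynomial $x^aQ$ has degree less than $d$, and its $d-i$ terms carry coefficients of $p$. For $i\le a<d$,
$$x^aQ\equiv x^aQ-x^{a-i}p=-\sum_{l\le i}p_lx^{l+a-i}\pmod p,$$
which has degree less than $d$ and $i+1$ terms. The squared Frobenius norm of $A$ is therefore at most
$$\big(i(d-i)+(d-i)(i+1)\big)\norm p^2=(d-i)(2i+1)\norm p^2\le\tfrac18(2d+1)^2\norm p^2.$$
By Schur's inequality this bounds $\sum_j|q_{ji}|^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:1}]
Let $t<1/K_d$ be admissible, and write $\hat x_j=\tilde x_j(1+\eta_j)$ with $|\eta_j|\le t$. For $0\le\tau\le1$ put $p_\tau=c_d\prod_j(x-\tilde x_j(1+\tau\eta_j))$. With $q_j$ formed from $p_\tau$, we have
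$$\partial_\tau p_\tau=-\sum_j\frac{\eta_j}{1+\tau\eta_j}\,q_j,\qquad\text{so}\qquad\norm{\partial_\tau p_\tau}_r\le\frac{\Lambda t}{1-\tau t}\norm{p_\tau}_r$$
by Lemma \ref{lem:schur}. The function $U(\tau)=\norm{\tilde f}_r+\int_0^\tau\norm{\partial_sp_s}_r\,ds$ dominates $\norm{p_\tau}_r$. Hence $U'\le\Lambda tU/(1-\tau t)$ and $U(1)\le(1-t)^{-\Lambda}U(0)$. Since $U(0)\le(1+t)\norm f_r$,
$$\norm{\hat f-f}_r\le t\norm f_r+U(1)-U(0)\le\big((1+t)(1-t)^{-\Lambda}-1\big)\norm f_r.$$
Bernoulli's inequality gives $(1+t)(1-t)^{-\Lambda}\le(1-t)^{-K_d}\le(1-K_dt)^{-1}$. Use \eqref{eq:scale} and take the infimum over $t$.
\end{proof}

\subsection{A Small Tropical Error implies a H\"older Bound on the Mixed Error}
We work with Ziv's relative distance \cite{Ziv},
$$\chi(z,w)=\frac{|z-w|}{\max(|z|,|w|)}\le2.$$
It is a metric on $\C^*$. To check $\chi(z,w)\le\chi(z,y)+\chi(y,w)$, assume $|z|\ge|w|$. If $|y|\le|z|$, divide the usual triangle inequality by $|z|$. Otherwise, divide the identity $y(z-w)=w(z-y)+z(y-w)$ by $yz$.

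For $p=a\prod_j(x-y_j)$ of degree at most $d$, let $M_r(p)=|a|\prod_j\max(r,|y_j|)$ be its Mahler measure on the circle of radius $r$. Vieta's formulas and Landau's inequality $M_1(p)^2\le\sum_i|p_i|^2$ give
\begin{equation}\label{eq:mahler}
2^{-d}\norm p_r\le M_r(p)\le2^{d/2}\norm p_r.
\end{equation}
For $z\in\C^*$ we have $|p(z)|=M_{|z|}(p)\prod_j\chi(z,y_j)$. As $\chi\le2$, it follows that
\begin{equation}\label{eq:div}
|p(z)|\le3^d\norm p_{|z|}\prod_{j\in J}\chi(z,y_j)\qquad\text{if }\prod_{j\in J}(x-y_j)\text{ divides }p.
\end{equation}
Let $\rho_1(z)\le\cdots\le\rho_d(z)$ be the distances $\chi(z,\hat x_j)$ in increasing order, and put $\Pi_k(z)=\prod_{j>k}\rho_j(z)$. This is the largest product of $d-k$ of these distances, and $\Pi_n\le2^{k-n}\Pi_k$ for $n\le k$.

The following criterion is used for both Theorem \ref{thm:2} and Theorem \ref{thm:3}. Its proof combines the usual homotopy argument for matching roots \cite{Ost,BEK} with the covering idea of the Boutroux--Cartan lemma.

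\begin{lemma}\label{lem:crit}
Let $1\le k\le d$, $B\ge1$ and $\theta\ge\TBE$. Let $\tilde f$ have degree $d$, with $\tilde c_d=c_d$ and $|\tilde c_i-c_i|\le\theta|c_i|$ for all $i$. Suppose that $\tilde f-\hat f$ is divisible by a possibly empty product $\prod_{j\in J}(x-y_j)$ such that
$$\prod_{j\in J}\chi(z,y_j)\le B\,\Pi_k(z)\qquad\text{for all }z\in\C^*.$$
Put $\xi=(3\cdot6^dB\theta)^{1/k}$. Then $\EMBE\le22(d/k)\xi$, provided that this number is at most $1$.
\end{lemma}
\begin{proof}
The proviso gives $\theta\le\xi$ and $\theta\le1/4$. Let $w=\tilde f-\hat f$. By \eqref{eq:scale},
$$\norm w_r\le2\theta\norm f_r\le3\theta\norm{\hat f}_r\qquad\text{for all }r>0.$$
Letting $r\to0$ shows $|w(0)|<|\hat f(0)|$. By \eqref{eq:div} and \eqref{eq:mahler},
\begin{equation}\label{eq:w}
|w(z)|\le\xi^kM_{|z|}(\hat f)\,\Pi_k(z).
\end{equation}
The roots of $\hat f+\tau w$, $0\le\tau\le1$, form $d$ continuous paths in $\C^*$, which join the $\hat x_j$ to the roots $\tilde x_j$ of $\tilde f$. Consider one path $z(\tau)$ with $D=\chi(z(0),z(1))>0$. Put $\sigma=D/(4d)$ and $v_l=\chi(z(0),\hat x_l)$.

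We claim that there is a $v\in[0,D]$ such that, for every $j=1,\ldots,d$, the interval $(v-j\sigma,v+j\sigma)$ contains $v_l$ for fewer than $j$ indices $l$. If not, the offending intervals cover $[0,D]$. A minimal finite subcover covers each real number at most twice. The corresponding integers $j$ then sum to at most $2d$, and the total length is at most $4d\sigma=D$. This is impossible for an open cover of $[0,D]$.

Choose $z$ on the path with $\chi(z(0),z)=v$. Since $\chi(z,\hat x_l)\ge|v-v_l|$, we have $\rho_j(z)\ge j\sigma>0$ for all $j$. We also have $M_{|z|}(\hat f)\prod_j\rho_j(z)=|\hat f(z)|\le|w(z)|$. So \eqref{eq:w} gives
$$\xi^k\ge\rho_1(z)\cdots\rho_k(z)\ge k!\,\sigma^k\ge(k\sigma/e)^k,$$
and $D\le4e(d/k)\xi\le11(d/k)\xi\le1/2$. Finally, $\chi(\hat x_j,\tilde x_j)=D\le1/2$ implies $|\hat x_j-\tilde x_j|\le2D|\tilde x_j|$. Hence $22(d/k)\xi$ is admissible.
\end{proof}

To construct $\tilde f$ we use Hermite interpolation at one point with prescribed monomials.

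\begin{lemma}\label{lem:interp}
Let $S\subset\{0,\ldots,d\}$ have $N\ge1$ elements. There are linear functionals $\lambda_s$, $s\in S$, on the polynomials $p$ of degree at most $d$ with the following properties.
\begin{enumerate}
\item[(i)] $\lambda_s(x^s)=1$, and $\lambda_s(x^{s'})=0$ for $s'\in S\setminus\{s\}$.
\item[(ii)] $(x-1)^N$ divides $p$ if and only if $\lambda_s(p)=0$ for all $s\in S$.
\item[(iii)] $|\lambda_s(p)|\le3^d\sum_l|p_l|\le6^d\norm p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi_s(y)=\prod_{s'\in S\setminus\{s\}}(y-s')/(s-s')$ and $\lambda_s(p)=\sum_lp_l\phi_s(l)$. Then (i) is clear. Since $p^{(n)}(1)=\sum_lp_l\,l(l-1)\cdots(l-n+1)$, the polynomial $p$ is divisible by $(x-1)^N$ exactly when $\sum_lp_l\phi(l)=0$ for all $\phi$ of degree less than $N$. The $\phi_s$ are a basis of these polynomials, which gives (ii).

For (iii), suppose that $a$ elements of $S$ lie below $s$ and $b$ lie above it, so that $a+b=N-1$. The denominator of $\phi_s$ has modulus at least $a!\,b!$. Among the distances from $l\in\{0,\ldots,d\}$ to the integers $0,\ldots,d$, the $j$-th largest is at most $d-j+1$. So $|\phi_s(l)|\le d!/((d-N+1)!\,a!\,b!)\le3^d$.
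\end{proof}

Haj\'os' lemma says that a polynomial with a nonzero root of multiplicity $N$ has at least $N+1$ terms. Case 2 below is a quantitative form of this fact.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:2}]
We show that $C=3\cdot10^{11}$ works; no attempt is made to optimize it. Let $\varepsilon=\TBE\le C^{-k}$ and $N=d-k$. Note that $d\le3k$, $N\le k+1\le d$ and $\varepsilon\le6^{-d}/4$.

Among the points $\hat x_j$, choose a point $\zeta$ at which $\rho_{k+1}$ is smallest. Let $z\in\C^*$. Comparing $\zeta$ with the approximation nearest to $z$ gives
$$\rho_{k+1}(\zeta)\le\rho_1(z)+\rho_{k+1}(z)\le2\rho_{k+1}(z).$$
Since $2k+2>d$, the $k+1$ approximations nearest to $z$ and the $k+1$ nearest to $\zeta$ have a member in common. Hence $\chi(z,\zeta)\le3\rho_{k+1}(z)$. For $j>k$ this gives $\rho_j(\zeta)\le\rho_j(z)+\chi(z,\zeta)\le4\rho_j(z)$. Therefore
\begin{equation}\label{eq:centre}
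\chi(z,\zeta)^N\le3^d\,\Pi_k(z),\qquad\Pi_k(\zeta)\le4^d\,\Pi_k(z)\qquad\text{for all }z\in\C^*.
\end{equation}
Rescale so that $\zeta=1$ and $\norm f=1$. Then $\norm{\hat f-f}\le\varepsilon$. Call an index $i$ \emph{large} if $|c_i|\ge6^{-d}/4$.

\emph{Case 1: there are more than $N$ large indices.} Let $S$ consist of $N$ large indices different from $d$, and put
$$\tilde f=f+\sum_{s\in S}\lambda_s(\hat f-f)\,x^s.$$
By Lemma \ref{lem:interp}, $(x-1)^N$ divides $\tilde f-\hat f$, and $|\tilde c_s-c_s|\le6^d\varepsilon\le4\cdot36^d\varepsilon|c_s|$ for $s\in S$. By \eqref{eq:centre}, the hypotheses of Lemma \ref{lem:crit} hold with $\theta=4\cdot36^d\varepsilon$ and $B=3^d$.

\emph{Case 2: there are at most $N$ large indices.} Choose a set $S$ of size $N$ containing them, and $s\in S$ with $|c_s|=1$. Properties (i) and (iii) give $|\lambda_s(f)|\ge3/4$, so $|\lambda_s(\hat f)|\ge3/4-6^d\varepsilon\ge1/2$. Expand $\hat f=\sum_nb_n(x-1)^n$. Vieta's formulas and $|1-\hat x_j|=\max(1,|\hat x_j|)\,\chi(1,\hat x_j)$ give
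$$|b_n|\le\binom dnM_1(\hat f)\,\Pi_n(1).$$
We have $|\lambda_s((x-1)^n)|\le3^d2^n$, and this value is zero for $n\ge N$. Since $N-1\le k$,
$$\frac12\le\sum_{n<N}3^d2^n\binom dnM_1(\hat f)\,2^{k-n}\,\Pi_k(1)\le6^d\,2^kM_1(\hat f)\,\Pi_k(1)\le2\cdot12^d\,\Pi_k(1).$$
The last step uses $M_1(\hat f)\le2\cdot2^{d/2}$. Thus $\Pi_k(1)\ge24^{-d}$, and \eqref{eq:centre} gives $1\le96^d\,\Pi_k(z)$ for all $z$. The hypotheses of Lemma \ref{lem:crit} hold with $\tilde f=f$, $J=\emptyset$, $\theta=\varepsilon$ and $B=96^d$.

In both cases $\xi^k\le12\cdot648^d\varepsilon$. Hence $22(d/k)\xi\le66\cdot12\cdot648^3\,\varepsilon^{1/k}\le C\varepsilon^{1/k}\le1$, and Lemma \ref{lem:crit} completes the proof.
\end{proof}

\subsection{When does Tropical Stability imply Mixed Stability?}
We now prove Theorem \ref{thm:3}. In this subsection the implied constants may depend on $d$ and on the sequence under consideration.

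\begin{proof}[Proof of Theorem \ref{thm:3}(a)]
If the statement fails, there is a sequence of pairs $(f,\hat X)$, each with $f$ or $\hat f$ in $\F$, along which $0<\varepsilon=\TBE\to0$ and $\EMBE/\varepsilon^{1/\nu}\to\infty$. We suppress the index of the sequence. Passing to a subsequence, we may assume that every ratio $\hat x_j/\hat x_l$ converges in $\C\cup\{\infty\}$. Put $j$ and $l$ in the same class if the limit lies in $\C^*$, and number the classes $G_1,G_2,\ldots$ by increasing modulus. Let $a_\ell=|G_1|+\cdots+|G_\ell|$, with $a_0=0$. Let $\beta_\ell$ be the approximation belonging to a fixed index in $G_\ell$, and put $\zeta_j=\lim\hat x_j/\beta_\ell\in\C^*$ for $j\in G_\ell$. Define the rescaling
$$(T_\ell w)(x)=\frac{w(\beta_\ell x)}{c_d\,\beta_\ell^{a_\ell}\prod_{j\in G_{\ell+1}\cup G_{\ell+2}\cup\cdots}(-\hat x_j)}.$$
Then
$$T_\ell\hat f\ \longrightarrow\ p_\ell=x^{a_{\ell-1}}\prod_{j\in G_\ell}(x-\zeta_j).$$
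By \eqref{eq:scale}, $\norm{T_\ell(\hat f-f)}=O(\varepsilon)$, so $T_\ell f\to p_\ell$ as well. In particular $p_\ell$ is a limit form of $\F$.

Choose $J_\ell\subset G_\ell$ with $\prod_{j\in J_\ell}(x-\zeta_j)=g_\nu(p_\ell)$. The monomials of $p_\ell$ span $\C[x]/(g_\nu(p_\ell))$. The highest of them is not needed, because $p_\ell$ is zero in this quotient. So there is a set $S_\ell$ of $|J_\ell|$ exponents occurring in $p_\ell$, all in $[a_{\ell-1},a_\ell)$, whose monomials form a basis. Let $S=\bigcup_\ell S_\ell$. We look for numbers $\theta_i$, $i\in S$, such that for every $\ell$
$$\sum_{i\in S}\theta_i\,T_\ell(c_ix^i)\equiv T_\ell(\hat f-f)\qquad\text{modulo }\prod_{j\in J_\ell}(x-\hat x_j/\beta_\ell).$$
Comparing the coefficients of the remainders gives a square linear system. Remainders depend continuously on the dividend and on the monic divisor, so the matrix of the system converges and its right-hand side is $O(\varepsilon)$. The limit of $T_\ell(c_ix^i)$ is the term of degree $i$ of $p_\ell$, which is zero for $i\in S_{\ell'}$ with $\ell'<\ell$. The limit matrix is therefore block triangular, and its diagonal blocks are invertible by the choice of the $S_\ell$. So the system is eventually solvable, with $\theta_i=O(\varepsilon)$.

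Put $\tilde f=f+\sum_{i\in S}\theta_ic_ix^i$ and $J=\bigcup_\ell J_\ell$. Approximations in different classes are eventually distinct, so $\prod_{j\in J}(x-\hat x_j)$ divides $\tilde f-\hat f$.

Within a class, at most $\nu$ indices outside $J$ have the same $\zeta_j$. If $j$ and $l$ lie in different classes, or if $\zeta_j\ne\zeta_l$, then $\chi(\hat x_j,\hat x_l)$ has a positive limit. Hence there is a fixed $\sigma\in(0,1]$ such that eventually, for every $z\in\C^*$, the set $I=\{j\notin J:\chi(z,\hat x_j)<\sigma\}$ has at most $\nu$ elements. It follows that
$$\prod_{j\in J}\chi(z,\hat x_j)\le\sigma^{-d}\prod_{j\notin I}\chi(z,\hat x_j)\le\sigma^{-d}\,\Pi_{|I|}(z)\le(2/\sigma)^d\,\Pi_\nu(z).$$
Lemma \ref{lem:crit} with $k=\nu$ gives $\EMBE=O(\varepsilon^{1/\nu})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}(b) and (c)]
Let $p$ be a limit form with $\nu(p)=\nu\ge2$. Since both measures are invariant under rescaling, we may assume that $f_n\to p$ with $f_n\in\F$. Put $g=g_{\nu-1}(p)$. By the definition of $\nu(p)$, there is a nonzero linear functional $L$ on $\C[x]$ that vanishes on the multiples of $g$ and on the monomials of $p$. Let $a$ and $b$ be the lowest and highest exponents in $p$. As $g(0)\ne0$ and $\deg g\le b-a$, the monomials $x^a,\ldots,x^b$ span $\C[x]/(g)$. So we can normalize $L(x^i)=1$ for some $i$ with $a<i<b$ and $p_i=0$.

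For a polynomial $F$ of degree $d$ with roots $y_j$, and for $J\subset\{1,\ldots,d\}$, put $q_J=F\prod_{j\in J}y_j/(x-y_j)$. Since $M_1(q_J)\le M_1(F)$, the $q_J$ stay bounded as $F\to p$, by \eqref{eq:mahler}. If $|J|<\nu$, then at least $m_\zeta-\nu+1$ roots of $q_J$ tend to each nonzero root $\zeta$ of $p$, so every limit point of $q_J$ is a multiple of $g$. Therefore
$$\omega(F)=2\sum_{1\le|J|<\nu}|L(q_J)|\ \longrightarrow\ 0\qquad\text{as }F\to p.$$
Suppose that $t\le1/2$ is admissible for a pair $(f,\hat X)$ with $\hat f$ close to $p$. By \eqref{eq:2t}, $\tilde x_j=\hat x_j(1+\eta_j)$ with $|\eta_j|\le2t\le1$. With $q_J$ formed from $F=\hat f$, we have $\tilde f=\sum_Jq_J\prod_{j\in J}(-\eta_j)$. Hence
\begin{equation}\label{eq:L}
|L(\tilde f)-L(\hat f)|\le\omega(\hat f)\,t+O(t^\nu).
\end{equation}
Choose $\varepsilon_n>0$ tending to zero so slowly that $\norm{f_n-p}+\omega(f_n)=o(\varepsilon_n)$. In both constructions below, \eqref{eq:scale} gives $0<\TBE=O(\varepsilon_n)$. Admissible values $t>1/2$ satisfy the required lower bounds trivially.

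For (b), take $f=f_n$ and $\hat f=f_n+\varepsilon_nx^i$. Then $L(\hat f)=\varepsilon_n+o(\varepsilon_n)$. Only the exponents $l$ with $p_l=0$ contribute to $L(\tilde f)$, and for these $|\tilde c_l|\le\frac32|c_l|=o(\varepsilon_n)$. So \eqref{eq:L} gives $(1-o(1))\varepsilon_n\le o(1)\,t+O(t^2)$. This forces $t/\varepsilon_n\to\infty$.

For (c), take $\hat f=f_n$ and $f=f_n+\varepsilon_nx^i$. Now $L(\hat f)=o(\varepsilon_n)$. Also $|\tilde c_i|\ge|c_i|/2$ gives $|L(\tilde f)|\ge(\frac12-o(1))\varepsilon_n$. Since $\omega(\hat f)=o(\varepsilon_n)$, \eqref{eq:L} gives $\varepsilon_n=O(t^\nu)$.

The last assertion of the theorem follows from (a), (b) and Theorem \ref{thm:1}.
\end{proof}

The first family below is a quantitative version of the one in \cite[Theorem 1.2]{TTV}, without the assumptions on orders of magnitude. The second allows clusters of any size, and hence arbitrarily ill-conditioned roots.

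\begin{corollary}
Fix $d\ge2$ and $\sigma>0$. The measures $\TBE$ and $\EMBE$ are equivalent for small errors, uniformly on each of the following families of polynomials of degree $d$ with nonzero roots.
\begin{enumerate}
\item[(i)] The polynomials for which every root $x_j$ has two indices $a\ne b$ with $\sum_{l\ne a,b}|c_lx_j^l|\le|c_bx_j^b|/(2d)$.
\item[(ii)] The polynomials for which the roots $x_j$ with $\min_{l\ne j}\chi(x_j,x_l)<\sigma$ all lie in one closed sector with vertex $0$ and opening $\pi/d^2$.
\end{enumerate}
For $d=4$, they are uniformly equivalent on $\F$ if and only if $(x^2-1)^2$ is not a limit form of $\F$.
\end{corollary}
\begin{proof}
Let $p$ be a limit form. In case (i), the inequality passes to each nonzero root $\zeta$ of $p$, for suitable $a\ne b$. Here $p_b\ne0$, since otherwise $p$ would be a monomial. Then $|\zeta p'(\zeta)|=|\sum_l(l-a)p_l\zeta^l|\ge|p_b\zeta^b|/2>0$. So $g_1(p)=1$ and $\nu(p)=1$.

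In case (ii), the roots of $g=g_1(p)$ lie in a closed sector of opening $\pi/d^2$. After a rotation, their arguments are at most $\pi/(2d^2)$ in modulus. Let $n=\deg g\ge1$, the case $g=1$ being trivial, and take any $n$ monomials of degree at most $d$. By the bialternant formula, the determinant of their remainders modulo $g$ is, up to sign, a Schur polynomial in the roots of $g$. This polynomial has nonnegative coefficients and is homogeneous of degree at most $n(d+1-n)<d^2$. All its terms therefore have positive real part, and the $n$ monomials are a basis of $\C[x]/(g)$. Since $g$ divides $p$, the polynomial $p$ has more than $n$ monomials. So $\nu(p)=1$.

Finally, let $d=4$ and $\nu(p)\ge2$. The preceding argument shows that $p$ has two distinct multiple nonzero roots, so $p=c(x-\zeta_1)^2(x-\zeta_2)^2$. The monomials $1$ and $x$ span $\C[x]/(g_1(p))$, and $1$ occurs in $p$. Hence $x$ does not occur, which means $\zeta_2=-\zeta_1$. Thus $(x^2-1)^2$ is a limit form. Conversely, $\nu((x^2-1)^2)=2$, because all even monomials are congruent modulo $x^2-1$.
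\end{proof}

\section{Extremal Examples}\label{sec:ex}
We complete the proofs of Theorems \ref{thm:1} and \ref{thm:2} with two explicit constructions.

\medskip\noindent{\bf Example 1: the order $d^{3/2}$.}
Let $n=\lceil d/2\rceil$ and $P=\sum_{l=0}^{n-1}p_lx^l$, where $p_l=\exp(\pi\sqrt{-1}\,l(l+n)/n)$. This is a Gauss sequence of the kind used in \cite{Chu}. It has period $n$, and $\sum_{l=0}^{n-1}p_{l+a}\overline{p_l}$ is a vanishing geometric sum unless $n$ divides $a$. Hence $|P(y)|=\sqrt n$ whenever $y^n=1$. Put
$$f=\begin{cases}P(x)\,(x^n-1),&d=2n-1,\\ \big(P(x)+\tfrac12x^n\big)(x^n-1),&d=2n.\end{cases}$$
All coefficients of $f$ have modulus $1$ or $1/2$, so $h_{n-1}\le1$. Moreover $c_l=-p_l$ for $l<n$. For $y^n=1$, the coefficient of $x^{n-1}$ in $yf/(x-y)$ is
$$\sum_{l\ge n}c_ly^{l-n+1}=-\sum_{l<n}c_ly^{l-n+1}=y^{1-n}P(y).$$
Form $\hat X$ from the list of roots of $f$ by replacing each root $y$ of the factor $x^n-1$ with $y(1+\eta_y)$, where $|\eta_y|=t$ and $\eta_yy^{1-n}P(y)>0$. Taking $\tilde f=f$ shows $\EMBE\le t$, while
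$$\TBE\ge|\hat c_{n-1}-c_{n-1}|=n^{3/2}t+O(t^2)\qquad\text{as }t\to0.$$
Since $n\ge d/2$, this completes the proof of Theorem \ref{thm:1}.

\medskip\noindent{\bf Example 2: the exponent $1/\lfloor d/2\rfloor$.}
Let $d\ge4$, $k=\lfloor d/2\rfloor$ and $0<\varepsilon\le1$. Put $\gamma=0$ if $d$ is even and $\gamma=2^{-k-3}\varepsilon$ if $d$ is odd. Take
$$\hat f=(1-\gamma x)(x^2-1)^k,\qquad f=\hat f+\varepsilon(x+x^3+\cdots+x^{2k-1}).$$
The moduli of the odd coefficients of $\hat f$ sum to $2^k\gamma\le\varepsilon/8$, so $c_0,\ldots,c_d$ are all nonzero. Since $|c_0|=|c_{2k}|=1$, \eqref{eq:scale} gives $\TBE\le\varepsilon$.

Let $t\le1/2$ be admissible. By \eqref{eq:2t}, at either of the points $\pm1$ there are $k$ roots of $\tilde f$ within distance $2t$ and $k$ others within distance $3$. For odd $d$, the remaining root and the leading coefficient together contribute a factor of at most $\gamma(1+2/\gamma)\le3$. So $|\tilde f(\pm1)|\le3(6t)^k$. The odd coefficients of $f$ have sum $k\varepsilon$, because $\hat f(\pm1)=0$, and their moduli sum to at most $k\varepsilon+\varepsilon/8$. Therefore
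$$3(6t)^k\ge\tfrac12|\tilde f(1)-\tilde f(-1)|=\Big|\sum_{i\text{ odd}}\tilde c_i\Big|\ge k\varepsilon-\tfrac12\big(k\varepsilon+\tfrac18\varepsilon\big)\ge\tfrac34\varepsilon.$$
As $k\ge2$, this gives $t\ge\varepsilon^{1/k}/12$, which also holds for $t>1/2$. This completes the proof of Theorem \ref{thm:2}.

\section{Conclusion}
The implications \eqref{eq:diagram} hold in each fixed degree without assumptions on the location or conditioning of the nonzero roots. For small errors, passing from the mixed to the tropical backward error costs a factor of order $d^{3/2}$ in the worst case. The opposite passage has the exact worst-case H\"older exponent $1/\lfloor d/2\rfloor$. This settles the conjecture of \cite{TTV} in every degree, and Theorem \ref{thm:3} identifies the families on which its conclusion holds. Our lower bounds concern the error measures themselves, not the output of any particular root finder. The best constant in Theorem \ref{thm:1} and a realistic value for the constant in Theorem \ref{thm:2} remain open.

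\end{document}
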